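\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On the Worst-Case Spectral Deviation of\\ Unweighted Subgraph Generated Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In an unweighted subgraph generated model, a network on $n$ nodes is the union of independently sampled small subgraphs whose types come from a fixed finite list. We ask how far the adjacency matrix can be from its mean, in expected spectral norm, if the sampling probabilities are arbitrary and all expected degrees are at most $\Delta$. For $\ln n\ll\Delta\ll n$ we show that the worst case is $(c+o(1))\sqrt\Delta$, with $c=1+\sqrt2$ for links and triangles and $c=\sqrt{\lfloor M/2\rfloor}+\sqrt{\lceil M/2\rceil}$ for cliques on $M$ nodes. No list of types with at most $M$ nodes does worse than these cliques. We also find $c$ for every complete multipartite type and every regular bipartite type, and we locate the worst case within a factor of two for all other lists. Under the regularity assumption on the probabilities used by Xu and Parise, the best constant valid for all lists with at most $M\ge3$ nodes per type drops to $(M-1)/\sqrt{M-2}$.
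\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

A planner who cannot observe a large social network may still know a random graph model for it, and can then work with the expected adjacency matrix $\E A$ in place of the realized matrix $A$. The resulting errors in eigenvalues and centralities are controlled by $\norm{A-\E A}_2$. For independent links, the worst case of this quantity is known. If all expected degrees are at most $\Delta$ and $\ln n\ll\Delta\ll n$, it is at most $(2+o(1))\sqrt\Delta$, and the homogeneous Erd\H{o}s--R\'enyi graph attains this value \cite{BvH,LvHY,BBK}. Heterogeneity therefore cannot make the worst case worse.

In many networks, links form in groups. The \emph{subgraph generated model} (SUGM) of Chandrasekhar and Jackson \cite{CJ} describes this by sampling triangles, cliques and other small subgraphs and taking their union. For subgraphs with at most $M$ nodes, Xu and Parise \cite{XP} proved that with probability at least $1-\epsilon$,
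\begin{equation}\label{eq:XP}
\norm{A-\E A}_2\le 4M^2\sqrt{\mu\,\Delta\ln(2n/\epsilon)}.
\end{equation}
Here $\Delta$ is the maximum expected degree. They assume that counting links with multiplicity increases $\Delta$ by a factor of at most $\mu$, and that $\mu\Delta>16\ln(2n/\epsilon)$; these are their Assumptions (A2) and (A3). This paper asks what the best bound of this kind is, including its constant, and which models attain it.

\subsection{Contributions}

Throughout, the list of subgraph types is fixed, and asymptotic statements refer to the range $\ln n\ll\Delta\ll n$.

The first contribution is a family of models that fluctuate more than homogeneous ones. If some type contains the complete bipartite graph $K_{a,b}$, the deviation can reach $(\sqrt a+\sqrt b-o(1))\sqrt\Delta$. In these models the nodes act in small fixed groups, like households that meet other households.

The second and main contribution is an upper bound that holds for all generating probabilities. Its leading term is at most $\sqrt{s+2\sqrt\kappa}\,\sqrt\Delta$, where $s$ is the largest size of a union of two neighborhoods in a type and $\kappa$ is the largest size of a cut in a type. Together with the construction, it gives the exact constant for every complete multipartite type. We also solve the extremal problem over types. The largest constant is $\sqrt{\lfloor M/2\rfloor}+\sqrt{\lceil M/2\rceil}$ for types with at most $M$ nodes, $1+\sqrt k$ for types with at most $k$ links, and $2\sqrt D$ for types of maximum degree at most $D$. For some types, such as the path on four nodes, the two bounds do not meet.

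The third contribution concerns evenly spread probabilities, which include those allowed by Assumption (A5) of \cite{XP}. For maximum degree $D\ge2$ the constant is then at most $D/\sqrt{D-1}$, and links and stars show that this cannot be lowered. It follows that, unlike for independent links, evenly spread models are never the worst ones when $D\ge2$.

The closest earlier exact constant is due to Mukherjee, Pal and Talukdar \cite{MPT}. For sufficiently dense homogeneous $M$-uniform hypergraphs, with links counted with multiplicity, they show that the normalized extreme eigenvalues tend to $\pm2$ for $M\le3$ and to $\pm(M-1)/\sqrt{M-2}$ for $M\ge4$. Bounds with unspecified constants for superimposed links and triangles appear in \cite{PMC}. For sums of independent matrices, \cite{BBvH,BrvH} compare the norm with that of a free model, which is given by a variational formula of Lehner \cite{Lehner}. These results describe one model at a time, and a union of subgraphs is not an independent sum. Our passage from Lehner's expression to a probability bound adapts the method of Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{Fock} for Gaussian matrices. The new steps are a bound on Lehner's expression that is uniform over all models, and a truncation argument that handles the union.

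\subsection{Article Structure}

Section~\ref{sec:model} defines the model and the extremal problem. Section~\ref{sec:theory} gives the lower bound, the upper bound and the exact constants. Section~\ref{sec:centrality} records consequences for centrality measures, and Section~\ref{sec:discussion} discusses what remains open. Appendix~A fixes notation and Appendix~B contains the deferred proofs.

\section{The Model and Its Worst-Case Deviation}\label{sec:model}

Let $T$ be a nonempty finite set of finite simple graphs, called \emph{types}, each with at least one link.

\begin{itemize}
\item \textbf{Unweighted Subgraph Generated Model (uSUGM).}
A \emph{candidate} $S$ is a type placed on an ordered list of distinct nodes from $\{1,\dots,n\}$. In $\mathrm{uSUGM}(n,T,p)$ the candidates are formed independently, with probabilities $p_S\in[0,1]$. We set $A_{ij}=1$ if some formed candidate contains the link $ij$, and $A_{ij}=0$ otherwise. We write $X:=A-\E A$.

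\item \textbf{Worst-case deviation.}
From now on, $\Delta>0$ denotes any number such that
\begin{equation}\label{eq:H1}
\norm{\E A}_\infty\le\Delta. \tag{H1}
\end{equation}
Let $\mathcal W_T(n,\Delta)$ be the supremum of $\E\norm X_2$ over all $p$ satisfying \eqref{eq:H1}. We write $c(T)=c$ if $\mathcal W_T(n,\Delta)/\sqrt\Delta\to c$ for every sequence $\Delta=\Delta(n)$ with $\ln n\ll\Delta\ll n$.
\end{itemize}

We use four parameters, each maximized over the types in $T$:
\begin{itemize}
\item $M$, the number of nodes;
\item $D$, the degree of a node;
\item $s$, the size of the union of the neighborhoods of two nodes;
\item $\kappa$, the number of links between two disjoint sets of nodes.
\end{itemize}
Note that $D\le s\le M$ and $\kappa\ge1$. Put
\[
\Lambda(T):=\min\Big\{2\sqrt D,\ \sqrt{s+2\sqrt\kappa}\Big\}\ \ge 2 .
\]

\section{Extremal Theory}\label{sec:theory}

\subsection{The Lower Bound}

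Let $a,b\ge1$. An \emph{$(a,b)$-cut} in a type is a pair of disjoint nonempty node sets $P,Q$ such that each node of $P$ has exactly $b$ neighbors in $Q$ and each node of $Q$ has exactly $a$ neighbors in $P$. The two sets need not cover the type and may contain links. Any copy of $K_{a,b}$ gives an $(a,b)$-cut.

\begin{proposition}\label{prop:lower}
Suppose that some type in $T$ has an $(a,b)$-cut, and let $1\ll\Delta\ll n$. There are probabilities $p$ satisfying \eqref{eq:H1} for which, with probability tending to one,
\[
\norm X_2\ge(\sqrt a+\sqrt b-o(1))\sqrt\Delta .
\]
\end{proposition}

We use two consequences of the Marchenko--Pastur and semicircle laws. The Lindeberg condition for these laws holds below because the standardized entries are $o(\sqrt N)$.

\begin{theorem}[See Chapters 2 and 3 of \cite{BS}]\label{thm:classical}
Let $\rho\to0$ and $N\rho\to\infty$.
\begin{enumerate}
\item For fixed positive integers $a,b$, a $bN\times aN$ matrix $G$ with independent $\mathrm{Bern}(\rho)$ entries satisfies $\norm{G-\E G}_2\ge(\sqrt a+\sqrt b-o(1))\sqrt{N\rho}$ with probability tending to one.
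\item For the Erd\H{o}s--R\'enyi graph with $N$ nodes and link probability $\rho$, the empirical spectral distribution of $(A-\E A)/\sqrt{N\rho}$ converges weakly in probability to the semicircle law on $[-2,2]$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $P,Q$ be the cut and let $O$ be the set of remaining nodes of the type. Choose an integer $r$ with $r\ll\Delta\ll r^2\ll n$, for instance $r=\lceil(\Delta\min\{n,\Delta^2\})^{1/4}\rceil$.

Take $br^2$ copies of $P$ and $ar^2$ copies of $Q$, and divide each family into $r$ batches of equal size. For each pair consisting of a $P$-batch and a $Q$-batch, take one copy of $O$. All these copies are disjoint, which requires $O(r^2)=o(n)$ nodes. A copy of $P$ and a copy of $Q$, together with the copy of $O$ assigned to their batches, determine one candidate. Give each such candidate probability
\[
\rho:=\frac{\Delta-2M^2r}{ab\,r^2},
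\]
and give all other candidates probability zero.

Links between copies of $P$ and copies of $Q$ contribute $ab\,r^2\rho$ to the expected degree of each of their nodes. Apart from these links, every node has at most $2M^2r$ possible neighbors. Hence \eqref{eq:H1} holds.

Let $B$ be the biadjacency matrix of the cut. Testing on constant vectors gives $\norm B_2\ge\sqrt{ab}$. The submatrix of $X$ between the copies of $P$ and those of $Q$ is $(G-\E G)\otimes B$, where $G$ is a $br^2\times ar^2$ matrix with independent $\mathrm{Bern}(\rho)$ entries. By Theorem~\ref{thm:classical}, with probability tending to one its norm is at least
\[
\sqrt{ab}\,(\sqrt a+\sqrt b-o(1))\sqrt{r^2\rho}=(\sqrt a+\sqrt b-o(1))\sqrt\Delta. \qedhere
\]
\end{proof}

Each node lies in at most $ab\,r^2$ of the candidates used, so its expected degree with multiplicity is at most $D\Delta$. For $\Delta\gg\ln n$ these models therefore satisfy the assumptions of \eqref{eq:XP}.

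\subsection{Setup for the Operator Method}

For a symmetric matrix $Z$, let $\Sigma(Z):=\E[XZX]$. A \emph{$(\lambda,R)$-certificate} is a symmetric matrix $Z$ with nonnegative entries such that
\[
I\preceq Z\preceq RI,\qquad Z^{-1}+\lambda^{-2}\Sigma(Z)\preceq I .
\]
The second condition is the one suggested by Lehner's formula \cite{Lehner}. The next result shows that it controls the uSUGM.

\begin{proposition}\label{prop:transfer}
Assume \eqref{eq:H1}, and suppose that there is a $(\lambda,R)$-certificate with $\lambda\ge\sqrt\Delta$. For all $\eta,\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
\norm X_2\le(1+\eta)\lambda+C\sqrt{\ln(2n/\epsilon)},
\]
where $C$ depends only on $M$, $R$ and $\eta$.
\end{proposition}

We outline the proof here. As in \cite{Fock}, we replace $X$ by a deterministic matrix on a larger space. Let $\cS$ be the set of candidates and $\cS_e$ the set of those containing the link $e$. For $F\subseteq\cS$, put $F_e:=F\cap\cS_e$. For $B\subseteq\cS_e$, let $\pi_e(B)$ be the probability that the formed candidates in $\cS_e$ are exactly those in $B$. Thus $q_e:=\pi_e(\emptyset)$ is the probability that $e$ is absent. Define two matrices indexed by the subsets of $\cS$:
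\begin{align*}
\mathsf U_e(F,G)&:=\sqrt{\pi_e(F_e)\pi_e(G_e)}&&\text{if }F\setminus F_e=G\setminus G_e\text{ and }F_e\cup G_e\ne\emptyset,\\
\mathsf Q_e(F,F)&:=q_e&&\text{if }F_e\ne\emptyset,
\end{align*}
with all other entries zero. Let $\mathsf K$ be the symmetric nonnegative matrix indexed by pairs $(i,F)$ whose $(i,j)$ block is $\mathsf U_{ij}+\mathsf Q_{ij}$ for $i\ne j$ and zero for $i=j$. Let $\mathsf K_\ell$ be its principal submatrix on the pairs with $|F|\le\ell$.

\begin{lemma}\label{lem:operator}
Under \eqref{eq:H1}, $\norm{\mathsf K_\ell}_2\le5M\sqrt{\Delta+\ell}$. If in addition $\ell\le\Delta$ and there is a $(\lambda,R)$-certificate with $\lambda\ge\sqrt\Delta$, then
\[
\norm{\mathsf K_\ell}_2\le\lambda+6M^2R(\Delta\ell)^{1/4}.
\]
\end{lemma}

For a matrix that is linear in the underlying variables, the $m$th moment involves only sets with $|F|\le m$. This fails for a union, because a single step of $\mathsf K$ can add arbitrarily many candidates. A thinning argument shows that sets of size $O(m)$ still suffice.

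\begin{lemma}\label{lem:moment}
There is an integer $k_0$, depending only on $M$, such that under \eqref{eq:H1}, for all even $m\ge2$,
\[
\E\Tr X^m\le2n\norm{\mathsf K_{k_0m}}_2^m+n(\Delta+m)^{m/2}.
\]
\end{lemma}

Proposition~\ref{prop:transfer} follows from these two lemmas and Markov's inequality; see Appendix~\ref{app:transfer}.

\subsection{The Upper Bound}

\begin{theorem}\label{thm:upper}
Consider any $\mathrm{uSUGM}(n,T,p)$ satisfying \eqref{eq:H1}. For all $\eta,\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
\norm{A-\E A}_2\le(1+\eta)\Lambda(T)\sqrt\Delta+C\sqrt{\ln(2n/\epsilon)},
\]
where $C$ depends only on $M$ and $\eta$. In particular, $\mathcal W_T(n,\Delta)\le(\Lambda(T)+o(1))\sqrt\Delta$ when $\Delta\gg\ln n$.
\end{theorem}

The main step is to find a certificate for every choice of the probabilities.

\begin{lemma}\label{lem:certificate}
For each $\eta\in(0,1)$ there are $R$ and $\Delta_0$, depending only on $M$ and $\eta$, such that every model satisfying \eqref{eq:H1} with $\Delta\ge\Delta_0$ has a $\big((1+\eta)\Lambda(T)\sqrt\Delta,R\big)$-certificate.
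\end{lemma}

The idea is to solve $Z=I+\lambda^{-2}\Sigma(Z)Z$ among matrices for which all entries of $Z-I$ are at most some number $t$. The $(i,k)$ entry of $\Sigma(Z)Z$ is a sum over candidates containing a link $ij$, and each term pairs columns $j$ and $k$ of $Z$ through the adjacency matrix of the candidate. In an unweighted model each $j$ has weight at most one, so a bounded set of values of $j$ is negligible. For all other $j$, the large entries of the two columns lie on disjoint sets. These sets form a cut of the candidate, and the term is at most about $1+st+\kappa t^2$. The bound $t$ is therefore preserved when
\[
\lambda^2/\Delta>t^{-1}+s+\kappa t ,
\]
and the right side has minimum $s+2\sqrt\kappa$. A second cut estimate keeps $\norm Z_2$ bounded. The full proof is in Appendix~\ref{app:certificate}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replacing $\Delta$ by $\max\{\Delta,\Delta_0\}$ affects only $C$. Now apply Lemma~\ref{lem:certificate} and Proposition~\ref{prop:transfer}, both with $\eta/3$. The statement about $\mathcal W_T$ follows by integrating the tail bound.
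\end{proof}

\subsection{Exact Constants}

\begin{theorem}\label{thm:exact}
Let $T$ be fixed.
\begin{enumerate}
\item If all types have at most $M$ nodes, then $\Lambda(T)\le\sqrt{\lfloor M/2\rfloor}+\sqrt{\lceil M/2\rceil}$. If moreover some type contains $K_{\lfloor M/2\rfloor,\lceil M/2\rceil}$, as the clique $K_M$ does, then
\[
c(T)=\sqrt{\lfloor M/2\rfloor}+\sqrt{\lceil M/2\rceil}.
\]
\item If all types have at most $k$ links, then $\Lambda(T)\le1+\sqrt k$. If moreover $K_{1,k}\in T$, then $c(T)=1+\sqrt k$.
\item If $T$ has maximum degree $D$ and contains a $D$-regular bipartite graph, then $c(T)=2\sqrt D$.
\item Let $H$ be complete multipartite. Divide its parts into two groups, with $a$ and $b$ nodes, so that $ab$ is as large as possible. Then $c(\{H\})=\sqrt a+\sqrt b$.
\item For every $T$ and $\ln n\ll\Delta\ll n$,
\[
1+\sqrt D-o(1)\le\mathcal W_T(n,\Delta)/\sqrt\Delta\le2\sqrt D+o(1).
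\]
\end{enumerate}
\end{theorem}

\begin{proof}
We combine Proposition~\ref{prop:lower} with Theorem~\ref{thm:upper}. Note that $s\le a+b$ and $\kappa\le ab$ imply $\Lambda(T)\le\sqrt a+\sqrt b$.

In 1), $s\le M$ and $\kappa\le\lfloor M/2\rfloor\lceil M/2\rceil$. In 2), the degrees of two distinct nodes sum to at most $k+1$, so $s\le k+1$, and $\kappa\le k$. In 3), the bipartition is a $(D,D)$-cut.

In 4), $s\le a+b$. The size of a cut is an affine function of the number of nodes that any one part places on the first side. Hence some maximum cut splits no part, and $\kappa=ab$. The two groups form an $(a,b)$-cut.

In 5), a node of degree $D$ and its neighborhood form a $(1,D)$-cut.
\end{proof}

The table lists all connected types on at most four nodes. For the triangle with a pendant link we use $D=3$, $s=4$ and $\kappa=3$. The last row gives only asymptotic bounds on $\mathcal W_T/\sqrt\Delta$.

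\begin{center}
\begin{tabular}{ll}
\hline
Type & Constant\\
\hline
link & $2$\\
path on three nodes; triangle & $1+\sqrt2$\\
star with three leaves; triangle with a pendant link & $1+\sqrt3$\\
four-cycle; $K_4$ minus a link; $K_4$ & $2\sqrt2$\\
path on four nodes & between $1+\sqrt2$ and $1+\sqrt3$\\
\hline
\end{tabular}
\end{center}

\subsection{Evenly Spread Generating Probabilities}

In the models of Proposition~\ref{prop:lower}, two nodes of the same group share many formed subgraphs. The following condition excludes this:
\begin{equation}\label{eq:H2}
\sum_{S:\ u,v\in V(S)}p_S\le1\quad\text{for all nodes }u\ne v. \tag{H2}
\end{equation}
Assumption (A5) of \cite{XP} requires the nonzero probabilities of each type with $m$ nodes to be uniformly $\Theta(n^{-h})$, for an exponent $h\in(m-2,m-1)$. Two given nodes lie in $O(n^{m-2})$ candidates of that type, so (A5) implies \eqref{eq:H2} for large $n$. Define
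\[
\Lambda_0(T):=\begin{cases}2&\text{if }D\le2,\\ D/\sqrt{D-1}&\text{if }D\ge3.\end{cases}
\]

\begin{theorem}\label{thm:spread}
\leavevmode
\begin{enumerate}
\item For models satisfying \eqref{eq:H1} and \eqref{eq:H2}, the probability bound of Theorem~\ref{thm:upper} holds with $\Lambda_0(T)$ in place of $\Lambda(T)$.
\item Suppose that $T$ contains the link and the star $K_{1,D}$, and fix $\gamma,\eta\in(0,1)$. There are models satisfying (A5) of \cite{XP}, and \eqref{eq:H1} with $\Delta=n^\gamma$, for which $\norm X_2\ge(1-\eta)\Lambda_0(T)\sqrt\Delta$ with probability tending to one.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:spread}. Taking $D=M-1$ shows that, under (A5), the best constant valid for all lists with at most $M\ge3$ nodes per type is $(M-1)/\sqrt{M-2}$. This is the value found in \cite{MPT} for homogeneous hypergraphs. Also $\Lambda_0(T)<1+\sqrt D$ whenever $D\ge2$. For such $T$ and $\ln n\ll\Delta\ll n$, no sequence of models satisfying \eqref{eq:H2} is asymptotically worst.

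\section{Application to Graph Centrality Measures}\label{sec:centrality}

Let $\bar A:=A/\Delta$. As in \cite{XP}, degree centrality is $\bar A\one$, eigenvector centrality is $\sqrt n$ times a nonnegative unit leading eigenvector of $\bar A$, and Katz centrality with parameter $\alpha>0$ is $(I-\alpha\bar A)^{-1}\one$. The \emph{average error} of a centrality is $1/n$ times the $\ell_1$ distance between its values at $\bar A$ and at $\E\bar A$. The perturbation argument of \cite{XP} turns Theorem~\ref{thm:upper} into the following bounds. We do not claim that their constants are optimal.

\begin{corollary}
Assume \eqref{eq:H1}, and let $\varrho$ be the bound of Theorem~\ref{thm:upper} divided by $\Delta$. With probability at least $1-\epsilon$, the average error is at most
\begin{enumerate}
\item $\varrho$ for degree centrality;
\item $2^{3/2}\varrho/g$ for eigenvector centrality, if $g:=\lambda_1(\E\bar A)-\lambda_2(\E\bar A)>0$;
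\item $\alpha\varrho/(\beta(\beta-\alpha\varrho))$ for Katz centrality, if $\beta:=1-\alpha\lambda_1(\E\bar A)>\alpha\varrho$.
\end{enumerate}
\end{corollary}

\begin{proof}
Work on the event $\norm{\bar A-\E\bar A}_2\le\varrho$ and use $\norm v_1\le\sqrt n\norm v_2$. The first claim is immediate. By Corollary~1 of \cite{YWS}, the two unit eigenvectors are within distance $2^{3/2}\varrho/g$, which gives the second. The two inverses in the third have norms at most $1/\beta$ and $1/(\beta-\alpha\varrho)$, and the claim follows from the resolvent identity.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

For $\ln n\ll\Delta\ll n$ and fixed $M$, the factor multiplying $\sqrt\Delta$ in \eqref{eq:XP} can be lowered to $\sqrt{\lfloor M/2\rfloor}+\sqrt{\lceil M/2\rceil}+o(1)$, and to no smaller function of $M$.

The restriction to unweighted networks is essential. Take $\lfloor n/4\rfloor$ disjoint pairs and $\lfloor n/2\rfloor$ further nodes, and form each triangle made of a pair and a further node with probability $\Delta/n$. If links are counted with multiplicity, all expected degrees are at most $\Delta$, and the weights of the pairs are independent binomial variables with variance $(1+o(1))\Delta/2$. By the usual binomial tail estimates, the largest weight exceeds its mean by $(1+o(1))\sqrt{\Delta\ln n}$ with probability tending to one. So the logarithm in the weighted bound of \cite{XP} cannot be removed.

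We have not determined the constant for every type, nor shown that the limit defining $c(T)$ always exists. The smallest open case is the path on four nodes. It would also be of interest to know whether every nearly extremal model must contain fixed groups like those in Proposition~\ref{prop:lower}.

\appendices
\section{Notation}

We write $f\ll g$ for $f=o(g)$ and $\preceq$ for the semidefinite order. Inequalities between vectors are entrywise. The coordinate vectors are $\mathbf e_j$, and $\one_P$ is the indicator vector of $P$. We use repeatedly that the spectral norm of a nonnegative matrix is monotone in its entries, and is at most the geometric mean of its largest row sum and its largest column sum.

A candidate $S$ has node set $V(S)$, $n\times n$ adjacency matrix $A_S$, and degrees $d_S(j)$. For $F\subseteq\cS$ we put
\[
V(F):=\bigcup_{S\in F}V(S),\qquad F^j:=\{S\in F:j\in V(S)\},\qquad d_F(j):=\sum_{S\in F}d_S(j)=\sum_i|F_{ij}|.
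\]
Finally, $\Cov(e,e'):=\Cov(A_e,A_{e'})$ and $\mu_e:=q_e\sum_{S\in\cS_e}p_S$. Both vanish when the two ends of $e$ coincide.

\section{Omitted Proofs}

\subsection{Basic Estimates}

The number $\mu_e$ is at most the probability that exactly one candidate in $\cS_e$ is formed, so $\mu_e\le\E A_e$. Hence
\begin{equation}\label{eq:mu}
\mu_e\le1,\qquad\sum_j\mu_{ij}\le\Delta .
\end{equation}
Let $q_{e,e'}\le q_e$ be the probability that both $e$ and $e'$ are absent. Then
\begin{equation}\label{eq:cov}
0\le\Cov(e,e')=q_{e,e'}\Big(1-\prod_{S\in\cS_e\cap\cS_{e'}}(1-p_S)\Big)\le\sum_{S\in\cS_e\cap\cS_{e'}}q_ep_S .
\end{equation}
The map $\Sigma$ is linear and preserves $\preceq$, and
\begin{equation}\label{eq:Sigma}
\Sigma(Z)_{ii'}=\sum_{j,j'}\Cov(ij,j'i')Z_{jj'} .
\end{equation}
For a symmetric nonnegative matrix $Z$ and a vector $y\ge0$, it follows that $\Sigma(Z)$ is nonnegative and
\begin{equation}\label{eq:row}
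(\Sigma(Z)y)_i\le\sum_j\sum_{S\in\cS_{ij}}q_{ij}p_S\,(Z\mathbf e_j)^{\top}A_S\,y .
\end{equation}
Taking $y=\one$ gives
\begin{equation}\label{eq:rowsums}
\norm{\Sigma(I)}_\infty\le D\Delta,\qquad\norm{\Sigma(Z)}_\infty\le M^2\Delta\max_{j,j'}Z_{jj'} .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:operator}}

\begin{proof}
Since $\mathsf K_\ell$ is symmetric and nonnegative, it suffices to bound $\langle f,\mathsf Kf\rangle$ for unit vectors $f\ge0$ with $f(i,F)=0$ when $|F|>\ell$. For $|F|\le\ell$ we have
\begin{equation}\label{eq:size}
|V(F)|\le M\ell,\qquad\sum_jd_F(j)\le M^2\ell .
\end{equation}
Put $\omega_e(B):=q_e\pi_e(B)$. Sums over $B$ or $B'$ run over nonempty subsets of the relevant $\cS_e$. Thus
\begin{equation}\label{eq:omega}
\sum_B\omega_e(B)\le\sum_B\omega_e(B)|B|=\mu_e .
\end{equation}
Write $\mathsf K=\mathsf Q+\mathsf J+\mathsf C+\mathsf C^\top$. Here $\mathsf Q$ collects the blocks $\mathsf Q_e$, the matrix $\mathsf J$ collects the entries $\mathsf U_e(F,G)$ with $F_e$ and $G_e$ both nonempty, and
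\begin{equation}\label{eq:C}
(\mathsf Cf)(j,G):=\sum_{i:\,G_{ij}\ne\emptyset}\sqrt{\omega_{ij}(G_{ij})}\,f(i,G\setminus G_{ij}).
\end{equation}

\emph{The term $\mathsf Q$.} For fixed $F$, it acts as an $n\times n$ matrix with at most $M^2\ell$ nonzero entries, all in $[0,1]$. So $\langle f,\mathsf Qf\rangle\le M\sqrt\ell$.

\emph{The term $\mathsf J$.} A summand of $\langle f,\mathsf Jf\rangle$ has the form $\sqrt{\pi_{ij}(B)\pi_{ij}(B')}\,f(i,G)f(j,G')$, where $G=F\cup B$, $G'=F\cup B'$ and $F_{ij}=\emptyset$. It is at most
\[
\tfrac12\pi_{ij}(B')\,\tau f(i,G)^2+\tfrac12\pi_{ij}(B)\,\tau^{-1}f(j,G')^2,
\qquad\tau^2:=\frac{|B|}{d_G(i)}\cdot\frac{d_{G'}(j)}{|B'|}.
\]
Exchanging $(i,G)$ and $(j,G')$ inverts $\tau$, so the two halves have the same total. Moreover $B=G_{ij}$ and $d_{G'}(j)/|B'|\le d_G(j)+M$. After summing over $B'$ and $j$, the coefficient of $f(i,G)^2$ is at most
\[
\sum_{j:\,G_{ij}\ne\emptyset}\sqrt{\frac{|G_{ij}|}{d_G(i)}}\sqrt{d_G(j)+M}
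\le\Big(\sum_{j\in V(G)}(d_G(j)+M)\Big)^{1/2}\le M\sqrt{2\ell},
\]
by the Cauchy--Schwarz inequality and \eqref{eq:size}. So $\langle f,\mathsf Jf\rangle\le M\sqrt{2\ell}$.

\emph{The term $\mathsf C$.} The sum \eqref{eq:C} has at most $d_G(j)$ terms, and $d_{F\cup B}(j)\le d_F(j)+M|B|$. The Cauchy--Schwarz inequality, \eqref{eq:omega}, \eqref{eq:mu} and \eqref{eq:size} give
\begin{equation}\label{eq:Cnorm}
\norm{\mathsf Cf}_2^2\le\sum_{i,F}f(i,F)^2\sum_j\mu_{ij}\,(d_F(j)+M)\le M^2\ell+M\Delta .
\end{equation}
Adding the three estimates proves the first claim.

For the second claim, write $\mathsf C=\mathsf C_0+\mathsf C_1$, where $\mathsf C_1$ keeps the terms of \eqref{eq:C} with $j\in V(G\setminus G_{ij})$. For $\mathsf C_1$, the inner sum in \eqref{eq:Cnorm} runs only over $j\in V(F)$. Hence $\norm{\mathsf C_1f}_2\le M\sqrt{2\ell}$.

The vector $y:=\mathsf C_0f$ keeps the terms with $G_{ij}=G^j$. There are at most $M$ of them for each $(j,G)$, so
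\begin{equation}\label{eq:y}
y(j,G)^2\le M\sum_{i:\,G_{ij}=G^j\ne\emptyset}\omega_{ij}(G^j)\,f(i,G\setminus G^j)^2 .
\end{equation}
Let the certificate $Z$ act on the node index. As in \cite{Fock}, we use
\begin{equation}\label{eq:square}
2\langle f,y\rangle\le\lambda\langle f,Z^{-1}f\rangle+\lambda^{-1}\sum_{G,j,j'}Z_{jj'}\,y(j,G)\,y(j',G).
\end{equation}
We split the last sum in two.

First consider the terms with $G^j=G^{j'}$, and write $B$ for this set and $F=G\setminus B$. For any links $e,e'$,
\[
\sum_{\emptyset\ne B\subseteq\cS_e\cap\cS_{e'}}\sqrt{\omega_e(B)\omega_{e'}(B)}=\Cov(e,e').
\]
Indeed, both sides vanish if $q_eq_{e'}=0$. Otherwise $\omega_e(B)=q_e^2\prod_{S\in B}p_S/(1-p_S)$, and both sides equal $q_eq_{e'}\big(\prod_{S\in\cS_e\cap\cS_{e'}}(1-p_S)^{-1}-1\big)$. All summands are nonnegative, so we may drop the remaining restrictions on $F$. By \eqref{eq:Sigma}, these terms total at most $\langle f,\Sigma(Z)f\rangle$.

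If $G^j\ne G^{j'}$, then $j'\in V(G\setminus G^j)$ or $j\in V(G\setminus G^{j'})$. Also $y(j,G)=0$ unless $j\in V(G)$. By symmetry and the Cauchy--Schwarz inequality, these terms total at most $2\sqrt{\sigma_1\sigma_2}$, where
\[
\sigma_1:=\sum_{G,j}y(j,G)^2\big(Z\one_{V(G\setminus G^j)}\big)_j,\qquad
\sigma_2:=\sum_{G,j}y(j,G)^2\big(Z\one_{V(G)}\big)_j .
\]
By \eqref{eq:mu}, $\sum_j\mu_{ij}^2\le\Delta$. So \eqref{eq:y}, \eqref{eq:omega} and \eqref{eq:size} give
\[
\sigma_1\le M\sum_{i,F}f(i,F)^2\sum_j\mu_{ij}\big(Z\one_{V(F)}\big)_j\le MR\sqrt{\Delta}\sqrt{M\ell}\le M^2R\sqrt{\Delta\ell}.
\]
The set $V(G^j)$ has at most $M|G^j|$ nodes, and the entries of $Z$ are at most $R$. The same inequalities therefore give $\sigma_2\le\sigma_1+M^2R\Delta\le2M^2R\Delta$. Thus $2\sqrt{\sigma_1\sigma_2}\le3M^2R\,\Delta^{3/4}\ell^{1/4}$.

Since $Z$ is a certificate and $\lambda\ge\sqrt\Delta$, inequality \eqref{eq:square} yields
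\[
2\langle f,\mathsf C_0f\rangle\le\lambda+3M^2R(\Delta\ell)^{1/4}.
\]
The terms $\mathsf Q$, $\mathsf J$ and $\mathsf C_1+\mathsf C_1^\top$ add at most $(1+3\sqrt2)M\sqrt\ell\le3M^2R(\Delta\ell)^{1/4}$, because $M\ge2$, $R\ge1$ and $\ell\le\Delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moment}}

\begin{proof}
\emph{Step 1: expansion.} Identify vectors indexed by the subsets of $\cS$ with $\bigotimes_{S\in\cS}\mathbb R^2$. Let $\mathsf Y_e$ act as the orthogonal projection onto $(\sqrt{1-p_S},\sqrt{p_S})$ in each factor $S\in\cS_e$, and as the identity in the other factors. The $(\emptyset,\emptyset)$ entry of any product of the matrices $\mathsf Y_e$ is the probability that all the links involved are absent. This is also the expectation of the corresponding product of the variables $1-A_e$. Furthermore,
\[
(1-A_e)-q_e=-X_e,\qquad\mathsf Y_e-q_eI=\mathsf U_e-\mathsf Q_e .
\]
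A \emph{marked walk} $\xi$ is a closed walk with links $e_1,\dots,e_m$, together with a choice of $\mathsf O_r\in\{\mathsf U_{e_r},\mathsf Q_{e_r}\}$ for each step. Its weight is
\[
w(\xi):=\sum\prod_{r=1}^m\mathsf O_r\big(F(r-1),F(r)\big),
\]
summed over all sequences of subsets of $\cS$ with $F(0)=F(m)=\emptyset$. Let $w_\ell(\xi)$ be the same sum restricted to $\max_r|F(r)|\le\ell$. Expanding the trace and discarding signs gives
\begin{equation}\label{eq:walks}
\E\Tr X^m\le\sum_\xi w(\xi),\qquad
\sum_\xi w_\ell(\xi)=\sum_i\mathsf K_\ell^m\big((i,\emptyset),(i,\emptyset)\big)\le n\norm{\mathsf K_\ell}_2^m .
\end{equation}

\emph{Step 2: the weight as a probability.} Fix $\xi$. Call $S$ \emph{active} if it contains the link of some $\mathsf U$-step, and put $q_\xi:=\prod_{S\text{ active}}(1-p_S)$. Let $v_\xi$ be the product of $q_{e_r}$ over the $\mathsf Q$-steps.

An inactive candidate belongs to no $F(r)$. An active candidate $S$ can enter or leave only at the $\mathsf U$-steps whose links it contains. It is absent before the first and after the last of these steps, which contributes $\sqrt{1-p_S}$ twice. Its status between two consecutive such steps appears in two square roots, and so contributes $p_S$ if it is present and $1-p_S$ if it is absent.

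Assign an independent $\mathrm{Bern}(p_S)$ variable to each active $S$ and each such interval. These variables define a random sequence $F(r)$, and
\[
w(\xi)=q_\xi v_\xi\Pr[\mathcal E],\qquad
w_\ell(\xi)=q_\xi v_\xi\Pr\big[\mathcal E,\ \max_r|F(r)|\le\ell\big],
\]
where $\mathcal E$ is the event that $F(r-1)\cup F(r)$ meets $\cS_{e_r}$ for every $r$.

The event $\mathcal E$ is increasing. Whenever it holds, it is guaranteed by at most $m$ variables that equal one. If each one is independently erased with probability $1/2$, these all survive with probability at least $2^{-m}$. Therefore:
\begin{itemize}
\item[$(*)$] If every Bernoulli parameter is replaced by one at least half as large, the new probability of $\mathcal E$ is at least $2^{-m}$ times the old one.
\end{itemize}

\emph{Step 3: truncation.} Suppose that $q_\xi\ge2^{-km}$. The size $|F(r)|$ is a sum of independent variables, at most one for each active $S$. So
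\[
\E\,2^{|F(r)|}\le\prod_{S\text{ active}}(1+p_S)\le1/q_\xi .
\]
Tilting the law by $2^{|F(r)|}$ preserves independence and changes some parameters from $p_S$ to $2p_S/(1+p_S)\le2p_S$. By $(*)$, the tilted probability of $\mathcal E$ is at most $2^m\Pr[\mathcal E]$. Hence $\E[2^{|F(r)|}1_{\mathcal E}]\le2^{(k+1)m}\Pr[\mathcal E]$. Markov's inequality and a union bound give
\[
\Pr\big[\mathcal E,\ \max_r|F(r)|>(k+2)m\big]\le m2^{-m}\Pr[\mathcal E]\le\tfrac12\Pr[\mathcal E].
\]
We conclude that
\begin{equation}\label{eq:trunc}
q_\xi\ge2^{-km}\quad\Longrightarrow\quad w(\xi)\le2w_{(k+2)m}(\xi).
\end{equation}

\emph{Step 4: walks with small $q_\xi$.} Use primes for the model with probabilities $p'_S:=1-\sqrt{1-p_S}\in[p_S/2,p_S]$. This model also satisfies \eqref{eq:H1}, and it has $q'_\xi=\sqrt{q_\xi}$ and $v'_\xi\ge v_\xi$. Suppose that $2^{-km}\le q_\xi<2^{-(k-1)m}$. By $(*)$ and by \eqref{eq:trunc} for the primed model,
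\[
w(\xi)\le2^m\sqrt{q_\xi}\,w'(\xi)\le2\cdot2^{(3-k)m/2}\,w'_{(k+2)m}(\xi).
\]
By \eqref{eq:walks} and the first claim of Lemma~\ref{lem:operator}, the total weight of these walks is at most
\[
2n\,a_k^m(\Delta+m)^{m/2},\qquad a_k:=5M\,2^{(3-k)/2}\sqrt{k+2}.
\]
Choose $k_1=k_1(M)$ with $\sum_{k>k_1}a_k\le1/2$. Walks with $q_\xi=0$ have weight zero, so the walks with $q_\xi<2^{-k_1m}$ contribute at most $n(\Delta+m)^{m/2}$. By \eqref{eq:trunc} and \eqref{eq:walks}, the others contribute at most $2n\norm{\mathsf K_{(k_1+2)m}}_2^m$. Take $k_0=k_1+2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:transfer}}\label{app:transfer}

\begin{proof}
Put $\eta':=\eta/3$, and choose $\theta\in(0,1)$ with $6M^2R\,\theta^{1/4}\le\eta'$. Let $m\ge2$ be even and $\ell=k_0m$. Lemma~\ref{lem:operator} gives $\norm{\mathsf K_\ell}_2\le(1+\eta')\lambda$ if $\ell\le\theta\Delta$, and $\norm{\mathsf K_\ell}_2\le5M\sqrt{2\ell/\theta}$ otherwise. Also $\sqrt{\Delta+m}\le\lambda+\sqrt m$. By Lemma~\ref{lem:moment},
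\[
\E\norm X_2^m\le3n\,u^m,\qquad u:=(1+\eta')\lambda+C'\sqrt m,
\]
where $C'$ depends only on $M,R,\eta$. Hence $\Pr[\norm X_2>(1+\eta')u]\le3n(1+\eta')^{-m}$. Take the smallest even $m$ for which this is at most $\epsilon$. Then $m=O(\eta^{-1}\ln(2n/\epsilon))$, and the claim follows from $(1+\eta')^2\le1+\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:certificate}}\label{app:certificate}

\begin{proof}
By \eqref{eq:rowsums}, $Z=2I$ is a $(\lambda,2)$-certificate for every $\lambda\ge2\sqrt{D\Delta}$. It remains to treat the other term in $\Lambda(T)$. Put
\[
c^2:=s+2\sqrt\kappa,\quad\lambda:=(1+\eta)c\sqrt\Delta,\quad t:=\kappa^{-1/2},\quad
R:=1+\frac1\eta,\quad\delta:=\frac{\eta}{5M^2},\quad\nu:=\frac{R^2}{\delta^2}.
\]
Let $\mathcal Z$ be the compact convex set of symmetric matrices $Z$ such that $I\preceq Z\preceq RI$ and all entries of $Z-I$ lie in $[0,t]$. Recall that $t\le1$. For $Z\in\mathcal Z$, let
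\[
N_Z(j):=\{u:Z_{ju}>\delta\}.
\]
Then $j\in N_Z(j)$, and $u\in N_Z(j)$ if and only if $j\in N_Z(u)$. Each column of $Z$ has Euclidean norm at most $R$, so $|N_Z(j)|\le\nu$.

\emph{Step 1: for large $\Delta$ and all $Z\in\mathcal Z$, we have $\norm{\Sigma(Z)}_2\le\lambda^2/(1+\eta)$.}
Write $N=N_Z$, and sort the terms $(i,j,j',i')$ of $\Sigma(Z-I)$ in \eqref{eq:Sigma} into the following four classes, which cover all cases.
\begin{enumerate}
\item $j'\notin N(j)$. These terms form a symmetric matrix with row sums at most $\delta M^2\Delta$, by \eqref{eq:rowsums}.

\item $j'\in N(j)$, $i'\notin N(j)$ and $i\notin N(j')$. This class is invariant under reversing the quadruple, so its matrix is symmetric. For given $j$ and $S\in\cS_{ij}$, at most $\kappa$ links $j'i'$ of $S$ leave $N(j)$. By \eqref{eq:cov} and \eqref{eq:mu}, the row sums are at most $t\kappa\Delta=\sqrt\kappa\,\Delta$.

\item $j'\in N(j)$ and $i'\in N(j)$. The row sums are at most $M^2\Delta$. In column $i'$ there are at most $\nu^2$ possible pairs $(j,j')$. For each of them, \eqref{eq:cov} with $e=j'i'$ gives $\sum_i\Cov(ij,j'i')\le M\mu_{j'i'}\le M$. So the column sums are at most $M\nu^2$, and the norm is at most $\nu M^2\sqrt\Delta$.

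\item $j'\in N(j)$ and $i\in N(j')$. These terms form the transpose of the previous matrix.
\end{enumerate}
Adding $\Sigma(I)$, we obtain
\[
\norm{\Sigma(Z)}_2\le(D+\sqrt\kappa+\eta/5)\Delta+2\nu M^2\sqrt\Delta .
\]
Since $D+\sqrt\kappa\le c^2$ and $c^2\ge1$, this is at most $(1+\eta)c^2\Delta$ once $\Delta\ge\Delta_0(M,\eta)$.

\emph{Step 2: for large $\Delta$ and all $Z,Z'\in\mathcal Z$, every entry of $\Sigma(Z)Z'$ is at most $t\lambda^2$.}
Fix $i,k$, and apply \eqref{eq:row} with $y=Z'\mathbf e_k$. Put $P:=N_{Z'}(k)$. There are at most $\nu^2$ nodes $j$ for which $N_Z(j)$ meets $P$. The entries of $Z$ and $Z'$ are at most $2$ and $\mu_{ij}\le1$, so these nodes contribute at most $4M^2\nu^2$.

For any other $j$, the set $Q:=N_Z(j)$ is disjoint from $P$, and
\[
Z\mathbf e_j\le\mathbf e_j+t\one_Q+\delta\one,\qquad Z'\mathbf e_k\le\mathbf e_k+t\one_P+\delta\one .
\]
The terms involving $\delta$ contribute at most $5\delta M^2=\eta$ to $(Z\mathbf e_j)^\top A_SZ'\mathbf e_k$. Therefore
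\[
(Z\mathbf e_j)^\top A_SZ'\mathbf e_k\le1+t\big(\mathbf e_j^\top A_S\one_P+\one_Q^\top A_S\mathbf e_k\big)+t^2\,\one_Q^\top A_S\one_P+\eta .
\]
The expression in parentheses counts the neighbors of $j$ in $P$ and the neighbors of $k$ in $Q$, both within $S$. These are disjoint subsets of a union of two neighborhoods, so it is at most $s$. Since $P$ and $Q$ are disjoint, we also have $\one_Q^\top A_S\one_P\le\kappa$. Now $1+ts+t^2\kappa=tc^2\ge2$, so \eqref{eq:mu} gives
\[
(\Sigma(Z)Z')_{ik}\le(tc^2+\eta)\Delta+4M^2\nu^2\le(1+\eta)tc^2\Delta\le t\lambda^2
\]
as soon as $\Delta\ge4M^2\nu^2/\eta$.

\emph{Step 3: a fixed point.} For $Z\in\mathcal Z$, define $Z_0:=I$ and $Z_{r+1}:=I+\lambda^{-2}\Sigma(Z)Z_r$. These are the partial sums of the Neumann series for
\[
\Phi(Z):=\big(I-\lambda^{-2}\Sigma(Z)\big)^{-1}.
\]
The matrix $\Sigma(Z)$ is positive semidefinite and nonnegative. By Step~1, the $Z_r$ are therefore symmetric and nonnegative, satisfy $I\preceq Z_r\preceq RI$, and converge to $\Phi(Z)$. Step~2 and induction show that $Z_r\in\mathcal Z$ for all $r$. Hence $\Phi$ is a continuous map from $\mathcal Z$ to itself. By Brouwer's theorem it has a fixed point $Z$, and this matrix satisfies $Z^{-1}+\lambda^{-2}\Sigma(Z)=I$.
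\end{proof}

\subsection{Proof of Theorem~\ref{thm:spread}}\label{app:spread}

\begin{proof}[Proof of 1)]
Fix $d>\max\{D,2\}$, and put $\Gamma:=\Sigma(I)$ and $Z:=(I-\Gamma/(d\Delta))^{-1}$. By \eqref{eq:rowsums}, $Z$ is nonnegative and $I\preceq Z\preceq RI$ with $R:=d/(d-D)$.

Split $\Gamma$ into its diagonal part $\Gamma_0$ and its off-diagonal part $\Gamma_1$. The entries of $\Gamma_0$ are at most $\Delta$. By \eqref{eq:cov} and \eqref{eq:H2}, those of $\Gamma_1$ are at most $M$. So each row of $\Gamma_1$ has Euclidean norm at most $\sqrt{MD\Delta}\le M\sqrt\Delta$. The diagonal matrix $Z_0:=(I-\Gamma_0/(d\Delta))^{-1}$ has entries at most $d/(d-1)\le2$, and
\[
Z-Z_0=Z_0\Gamma_1Z/(d\Delta).
\]
Thus $Z-Z_0$ is symmetric with entries in $[0,RM/\sqrt\Delta]$. By \eqref{eq:rowsums},
\[
\Sigma(Z)\preceq\frac d{d-1}\Gamma+RM^3\sqrt\Delta\,I .
\]
For $\lambda:=d\sqrt{\Delta/(d-1)}$ the terms in $\Gamma$ cancel, and
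\[
\lambda Z^{-1}+\lambda^{-1}\Sigma(Z)\preceq\lambda'I,\qquad\lambda':=\lambda+RM^3 .
\]
Hence $(\lambda'/\lambda)Z$ is a $(\lambda',2R)$-certificate for large $\Delta$. As $d$ decreases to $\max\{D,2\}$, the ratio $d/\sqrt{d-1}$ tends to $\Lambda_0(T)$. Choose $d$ close enough to this limit and conclude as in the proof of Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of 2)]
Put $\rho:=n^{\gamma-1}$. If $D\le2$, form each link with probability $\rho$ and apply Theorem~\ref{thm:classical}.

Now let $D\ge3$. Split the nodes into sets $V_1$ and $V_2$ of sizes $n_1=\lfloor\eta n\rfloor$ and $n_2=n-n_1$. Form each link within $V_2$ with probability $\rho$. Form each star with center in $V_2$ and $D$ leaves in $V_1$ with probability
\[
\rho\Big/\binom{n_1-1}{D-1}=\Theta(n^{\gamma-D}).
\]
We use one ordered list for each subgraph, and all other candidates have probability zero. This model satisfies (A5). Every link has probability at most $\rho$, so \eqref{eq:H1} holds with $\Delta=n^\gamma$.

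For $j\in V_2$, let $g_j:=\sum_{i\in V_1}X_{ij}$. These variables are centered, independent and identically distributed, and they are independent of the links within $V_2$. For distinct $i,i'\in V_1$, the identity in \eqref{eq:cov} gives $\Cov(ij,ij)\sim\rho$ and $\Cov(ij,i'j)\sim\rho(D-1)/n_1$. Hence $\E g_j^2\sim Dn_1\rho$. The number of formed stars centered at $j$ is binomial with mean at most $n^\gamma$. By the Chernoff bound, $|g_j|=O(n^\gamma)$ outside an event of probability at most $e^{-n^\gamma}$. Since $|g_j|\le n$ always, it follows that $\E g_j^4=O(n^{3\gamma})$.

The compression of $X/\sqrt{n_2\rho}$ to the span of $\one_{V_1}/\sqrt{n_1}$ and the coordinates in $V_2$ is
\[
Y=\begin{pmatrix}0&h^\top\\ h&W\end{pmatrix},\qquad h:=\frac{g}{\sqrt{n_1n_2\rho}},
\]
where $W$ is a centered and normalized Erd\H{o}s--R\'enyi matrix. We have $\E h_j^2\sim D/n_2$ and $\E h_j^4=O(n^{\gamma-2})$. Let $\psi$ be bounded and continuous. Conditionally on $W$, the quadratic form $h^\top\psi(W)h$ has mean $\E h_j^2\,\Tr\psi(W)$ and variance at most $3n\sup|\psi|^2\,\E h_j^4=o(1)$. By Theorem~\ref{thm:classical}, it converges in probability to $D\int\psi\,d\sigma$, where $\sigma$ is the semicircle law.

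Fix $\lambda\in(2,\Lambda_0(T))$. Let $\phi$ be continuous and compactly supported, with $\phi(x)=1/(\lambda-x)$ on $[-2,2]$. Put $v:=(1,\phi(W)h)$ and $\psi(x):=2\phi(x)+(x-\lambda)\phi(x)^2$. Then, in probability,
\[
v^\top(Y-\lambda I)v=-\lambda+h^\top\psi(W)h\longrightarrow-\lambda+Dz,\qquad z:=\int\frac{d\sigma(x)}{\lambda-x}.
\]
Here $z\in(0,1)$ and $z+1/z=\lambda$. Since $\lambda<\sqrt{D-1}+1/\sqrt{D-1}$, we have $z>1/\sqrt{D-1}$, so the limit $(D-1)z-1/z$ is positive. With probability tending to one, therefore,
\[
\norm X_2>\lambda\sqrt{n_2\rho}\ge\lambda\sqrt{(1-\eta)\Delta}.
\]
Choosing $\lambda\ge\sqrt{1-\eta}\,\Lambda_0(T)$ completes the proof.
\end{proof}

\end{document}
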